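# CAUSAL INDEPENDENCE AND SHIELDABILITY: SHORT PROOFS OF SPOHN'S THEOREMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Spohn (1980) showed, for discrete time and strictly indeterministic probability measures, that causal independence and shieldability are conjunctive, and that they yield the same partitions of the factors as stochastic independence. This paper gives short proofs of both theorems, for any number of factors with arbitrary measurable state spaces. Conjunctivity is derived from a splicing condition, which follows from the amended form of strict indeterminism assumed in Spohn's proof; under the unamended form conjunctivity can fail. The partition theorem is derived from the unamended form alone.

## 1. INTRODUCTION

Spohn (1980) defines causal independence and shieldability between sets of factors by means of conditional stochastic independence. His central result about them, Theorem 3, is that both relations pass to subsets and to arbitrary unions on either side. His final result, Theorem 5, is that the cells of a partition are each causally independent of the rest, or each shieldable from the rest, exactly when they are stochastically independent. I shall prove both, as Theorems A and B.

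The original proofs rest on a calculus of conditional independence. Its difficult rule, now called intersection, is established with regular conditional probabilities, sections and level sets, and is extended to infinite families by reversed martingales with a directed index set. The clauses of Theorem 3 are then treated separately. Theorem 5 requires Theorem 3, an induction alternating between a cell and its complement, and several limit passages.

The proofs below use neither that calculus nor directed martingales. Three observations replace them. First, an infinite intersection reduces to an intersection of two sets if one approximates a function on disjoint blocks of factors and separates the odd blocks from the even ones. Second, the case of two sets is a single application of Fubini's theorem. All clauses of Theorem 3 then follow together from a description of the two relations by pairs of factors. Third, Theorem 5 holds because the expectation of a certain product is constant in time. This last argument needs neither Theorem 3 nor the intersection rule.

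I know of no later proof of these two theorems, but several of my ingredients have a history. That intersection is a matter of intersecting completed σ-algebras is known from Dawid (1980) and the work on measurable separability; see San Martín, Mouchart and Rolin (2005), Berti, Pratelli and Rigo (2008), and the survey of Boege (2025). My Fubini argument adapts the familiar one for positive densities. The passage from pairs to sets is that of Pearl and Paz (1985). The closest treatment of the infinite case is by Montague and Rajaratnam (2015), who make this passage by applying a general intersection property once on each side, as I do. They obtain that property for countably many variables from two conditions, one of them a decorrelation condition. Here no separate condition of that kind is needed, thanks to the odd and even blocks, themselves a common device in analysis.

Theorem B has counterparts in the decompositions of dependence between time series due to Geweke (1982) and Gouriéroux, Monfort and Renault (1987). The accumulation of one-step conditional independences is familiar from Chamberlain (1982) and Florens and Mouchart (1982). Finally, Spohn himself notes that his Theorem 3 amounts to a reduction to pairs.

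Section 2 presents the framework and three lemmas, and Section 3 the causal relations. Section 4 states the theorems and discusses their hypotheses. All the lemmas and theorems are proved in Section 5. As in Spohn's paper, time is discrete throughout.

## 2. CONDITIONAL INDEPENDENCE AND STRICT INDETERMINISM

Let $I$ be any set of *factors*, each carrying a measurable space, and let $P$ be a probability measure on their product $(\Omega,\mathfrak A)$. For $M\subseteq I$, let $\mathfrak A_M$ be the σ-algebra generated by the coordinates in $M$. Every factor $i$ has a time $\tau_i$ in a set $T$ of integers, and any number of factors may be simultaneous. For every integer $t$, put $M_{\le t}=\{i\in M:\tau_i\le t\}$, and define $M_{=t}$ and $M_{\ge t}$ likewise. I write $i$ for $\{i\}$.

Let $H_M$ be the closed subspace of $L^2(P)$ whose elements have an $\mathfrak A_M$-measurable version. The orthogonal projection $E_M$ onto $H_M$ is conditional expectation given $\mathfrak A_M$. The statement $J\perp K/L$ means that

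$$E_L1_{A\cap B}=E_L1_A\cdot E_L1_B\qquad\text{for all }A\in\mathfrak A_J,\ B\in\mathfrak A_K,$$

and $J\perp K$ means $J\perp K/\emptyset$. This relation is evidently symmetric in $J$ and $K$ and survives shrinking either of them.

Apart from Fubini's theorem and the π-λ theorem, the proofs use three textbook facts.

**(2.1)** The union of the spaces $H_F$, for finite $F\subseteq M$, is dense in $H_M$.

**(2.2)** The projections of a vector onto an increasing (decreasing) sequence of closed subspaces converge in norm to its projection onto the closure of their union (onto their intersection). In particular, by (2.1), $M_n\uparrow M$ implies $E_{M_n}f\to E_Mf$.

**(2.3)** $J\perp K/L$ iff $E_{K\cup L}f=E_Lf$ for all $f\in H_J$ (cf. Loève 1960, Section 25.3). Equivalently, $E_{K\cup L}f\in H_L$ for all $f\in H_J$.

Two conditions on $P$ will occur. The first is Spohn's Definition 1.

**DEFINITION 1.** $P$ is *strictly indeterministic* iff $P(A\cap B)>0$ whenever $K\cap L=\emptyset$ and $A\in\mathfrak A_K$, $B\in\mathfrak A_L$ are nonnull.

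For the second, let $[\omega,\omega']_M$ be the point which agrees with $\omega$ on $M$ and with $\omega'$ elsewhere.

**DEFINITION 2.** $P$ *admits splicing* iff for every $M\subseteq I$ and every null $D\in\mathfrak A$ we have $[\omega,\omega']_M\notin D$ for $P\otimes P$-almost all $(\omega,\omega')$.

Splicing implies strict indeterminism, since in Definition 1 the pairs with $[\omega,\omega']_K\in A\cap B$ form the set $A\times B$.

Spohn warns that Definition 1 is insufficient in general, and he amends it in the proof of his Theorem 1(e). The amended hypothesis provides, for disjoint $M$ and $N$, a regular conditional probability $Q(\omega,\cdot)$ given $\mathfrak A_M$, and a single null set outside which $Q(\omega,B)>0$ for all nonnull $B\in\mathfrak A_N$.

*The amended hypothesis implies splicing.* Take $N=I\setminus M$, let $D$ be null, and put $D_\omega=\{\omega':[\omega,\omega']_M\in D\}\in\mathfrak A_N$. Then
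$$0=P(D)=\int Q(\omega,D_\omega)\,dP(\omega).$$
So for almost all $\omega$ we have $Q(\omega,D_\omega)=0$ and therefore $P(D_\omega)=0$, as required. Thus whatever is proved under Definition 1 or 2 holds under Spohn's assumptions.

The first lemma handles infinite sets of factors in both theorems.

**LEMMA 1.** *Let $P$ be arbitrary and $C\subseteq I$. If $f\in H_{I\setminus F}$ for every finite $F\subseteq I\setminus C$, then $f\in H_M\cap H_{M'}$ for some $M,M'$ with $M\cap M'=C$.*

**LEMMA 2.** *If $P$ admits splicing, then $\bigcap_\delta H_{M_\delta}=H_{\bigcap_\delta M_\delta}$ for every nonempty family of sets $M_\delta\subseteq I$.*

For disjoint $J,K\subseteq M$, let "$J\perp K$ in $M$" stand for $J\perp K\,/\,M\setminus(J\cup K)$.

**LEMMA 3.** *If $P$ admits splicing and $J,K\subseteq M$ are disjoint, then $J\perp K$ in $M$ iff $j\perp k$ in $M$ for all $j\in J$ and $k\in K$.*

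## 3. THE CAUSAL RELATIONS: DEFINITIONS

The next two definitions are Spohn's. In both, $J$ and $K$ are disjoint subsets of $I$.

**DEFINITION 3.** $J$ is *causally independent* of $K$, written $J\perp_cK$, iff $J_{\ge t'}\perp K_{\le t}/L$ whenever $t\le t'$ are in $T$ and

$$I_{\le t}\setminus(J_{\ge t'}\cup K_{\le t})\ \subseteq\ L\ \subseteq\ I_{\le t'}\setminus(J_{\ge t'}\cup K_{\le t}).\tag{3.1}$$

**DEFINITION 4.** $J$ is *shieldable* from $K$, written $J\perp_sK$, iff $J_{=t}\perp K_{\le t}$ in $I_{\le t}$ for every $t\in T$.

Shieldability thus conditions on all the intervening factors, whereas causal independence must hold for every selection of them.

## 4. THE CAUSAL RELATIONS: PROPERTIES

Clauses (a) to (d) of the first theorem constitute Spohn's Theorem 3.

**THEOREM A.** *Suppose that $P$ admits splicing, and let $J,K\subseteq I$ be disjoint. Then:*

(i) *$J\perp_sK$ iff $j\perp k$ in $I_{\le\tau_j}$ for all $j\in J$, $k\in K$ with $\tau_k\le\tau_j$;*

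(ii) *$J\perp_cK$ iff $j\perp k$ in $M$ for all $j\in J$, $k\in K$ with $\tau_k\le\tau_j$ and all $M$ with $I_{\le\tau_k}\cup\{j\}\subseteq M\subseteq I_{\le\tau_j}$.*

*Consequently, for $\ast=c$ and for $\ast=s$, and for families of any cardinality:*

(a) *if every factor in $J$ is earlier than every factor in $K$, then $J\perp_\ast K$;*

(b) *if $J\perp_\ast K$, then $J'\perp_\ast K'$ for all $J'\subseteq J$ and $K'\subseteq K$;*

(c) *if $J=\bigcup_\delta J_\delta$ and $J_\delta\perp_\ast K$ for all $\delta$, then $J\perp_\ast K$;*

(d) *if $K=\bigcup_\delta K_\delta$ and $J\perp_\ast K_\delta$ for all $\delta$, then $J\perp_\ast K$.*

The second theorem is his Theorem 5, without the amendment to the hypothesis.

**THEOREM B.** *Suppose that $P$ is strictly indeterministic in the sense of Definition 1. For any partition $(J_\delta)$ of $I$, the following are equivalent:*

(a) *$J_\delta\perp I\setminus J_\delta$ for all $\delta$;*

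(b) *$J_\delta\perp_c I\setminus J_\delta$ for all $\delta$;*

(c) *$J_\delta\perp_s I\setminus J_\delta$ for all $\delta$.*

Two examples, which are not used in the proofs, explain the hypotheses.

*Definition 1 does not suffice for Theorem A.* Toss a fair coin $W\in\{0,1\}$. Choose uniform points $U_1,U_2,U_3$ of $\mathbb R/\mathbb Z$, independent if $W=0$ and equal if $W=1$. Put $X_r=U_r+R_r$, where $R_r$ is a random element of $\mathbb Q/\mathbb Z$ taking every value with positive probability. Let $V$ be $W$ flipped with probability $1/3$. The $R_r$ and the flip are mutually independent and independent of $Z=(W,U_1,U_2,U_3)$. The factors are $X_1,X_2,X_3,V$, all simultaneous, so that $\perp_c$ and $\perp_s$ both mean independence in $I$.

Given $Z$, the four factors are independent. The rational translates of a set of positive measure cover almost all of the circle, so every nonnull event determined by $V$ and a single $X_r$ has almost surely positive probability given $Z$. Of two disjoint sets of factors, one contains at most one $X_r$. Hence, for $A$ and $B$ as in Definition 1,
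$$P(A\cap B)=E\big[P(A\mid Z)\,P(B\mid Z)\big]>0.$$

On the other hand, any two of the $X_r$ determine $W$, since almost surely their difference is rational iff $W=1$. The function $P(V=1\mid X_1,X_2,X_3)=(1+W)/3$ is therefore determined by any two of them, yet is not constant. So $V\perp_\ast X_r$ for each $r$, while $V\perp_\ast\{X_1,X_2,X_3\}$ fails. Some amendment such as Spohn's is thus necessary.

*Theorem B needs a hypothesis even without simultaneous factors.* Let $I=T=\mathbb Z$ and $\tau_i=i$, and let all factors record the same toss of a fair coin. The partition into even and odd integers satisfies (c) but not (a). The obstacle is information surviving from the infinitely remote past, which Lemma 1 and Definition 1 together exclude. If $T$ has a least element, the proof below needs no hypothesis on $P$.

## 5. PROOFS

*Proof of Lemma 1.* Choose pairwise disjoint finite sets $F_1,F_2,\ldots\subseteq I\setminus C$, possibly empty, and functions $f_n\in H_{C\cup F_n}$ with $\|f-f_n\|<1/n$. The $n$th choice is possible by (2.1), because $f\in H_{I\setminus(F_1\cup\dots\cup F_{n-1})}$. Put

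$$M=C\cup F_1\cup F_3\cup\cdots,\qquad M'=C\cup F_2\cup F_4\cup\cdots.$$

Then $M\cap M'=C$, $f=\lim f_{2n+1}\in H_M$, and $f=\lim f_{2n}\in H_{M'}$. □

*Proof of Lemma 2.* The inclusion $\supseteq$ is trivial. For the converse, first let $f\in H_M\cap H_{M'}$, with an $\mathfrak A_M$-measurable version $g$ and an $\mathfrak A_{M'}$-measurable version $h$. Splicing, applied to the null set $\{g\ne h\}$, gives

$$g(\omega)=g([\omega,\omega']_M)=h([\omega,\omega']_M)$$

for almost all $(\omega,\omega')$. By Fubini's theorem we can fix an $\omega'$ for which this holds for almost all $\omega$. The right side is then an $\mathfrak A_{M\cap M'}$-measurable function of $\omega$. So $f\in H_{M\cap M'}$, which settles the case of two sets and hence of finitely many.

Now let $f$ lie in every $H_{M_\delta}$, and put $C=\bigcap_\delta M_\delta$. A finite $F\subseteq I\setminus C$ is disjoint from some finite intersection of the $M_\delta$, so $f\in H_{I\setminus F}$. Lemma 1 and the case of two sets give $f\in H_C$. □

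*Proof of Lemma 3.* We may assume $J$ and $K$ nonempty. By (2.3) and Lemma 2, $J\perp K$ in $M$ says that for all $f\in H_J$

$$E_{M\setminus J}f\ \in\ H_{M\setminus(J\cup K)}=\bigcap_{k\in K}H_{M\setminus(J\cup\{k\})}.$$

By (2.3) again, this says that $J\perp k$ in $M$ for every $k\in K$. Now exchange the two sides and apply the same equivalence to each statement $k\perp J$ in $M$. □

*Proof of Theorem A.* Part (i) is Lemma 3 applied to Definition 4. In proving (ii), write $J'=J_{\ge t'}$ and $K'=K_{\le t}$.

Assume $J\perp_cK$, and let $j,k,M$ be as in (ii). Take $t=\tau_k$, $t'=\tau_j$ and $L=M\setminus(J'\cup K')$. Then (3.1) holds, so $J'\perp K'/L$. Since $K'\subseteq M$, shrinking $J'$ gives $(J'\cap M)\perp K'$ in $M$. By Lemma 3, $j\perp k$ in $M$.

Conversely, assume the condition on pairs, and fix $t\le t'$ and $L$ satisfying (3.1). Put $L_s=L\cup J'_{\le s}$, so that $L_{t'-1}=L$ and $L_s\uparrow L\cup J'$. For each integer $s\ge t'$, the set $M=L_s\cup K'$ satisfies
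$$I_{\le t}\cup J_{=s}\subseteq M\subseteq I_{\le s}.$$
Hence $j\perp k$ in $M$ for all $j\in J_{=s}$ and $k\in K'$. Lemma 3 gives $J_{=s}\perp K'/L_{s-1}$, which by (2.3) means

$$E_{L_s}g=E_{L_{s-1}}g\qquad\text{for all }g\in H_{K'}.$$

So $E_{L_s}g=E_Lg$ for all $s\ge t'$, and (2.2) yields $E_{L\cup J'}g=E_Lg$. Thus $J'\perp K'/L$, proving (ii).

By (i) and (ii), $J\perp_\ast K$ holds iff each pair $(j,k)\in J\times K$ satisfies a condition which does not mention $J$ or $K$ and is vacuous when $\tau_j<\tau_k$. This gives (a) to (d). □

*Proof of Theorem B.* For the first two implications put $J=J_\delta$ and $K=I\setminus J$.

(a) ⇒ (b). By the second form of (2.3), an independence statement remains true when a subset of either side is added to its conditioning set. Adding $L\cap K$ and then $L\cap J$, we get $J\perp K/L$ for every $L\subseteq I$. Shrinking $J$ and $K$ gives Definition 3.

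(b) ⇒ (c). Take $t'=t$ in Definition 3 and shrink $J_{\ge t}$ to $J_{=t}$.

(c) ⇒ (a). Take distinct cells $J^1,\dots,J^n$ and events $A_r\in\mathfrak A_{J^r}$. For every integer $t$, let $E_{r,t}$ be conditional expectation given the factors in $J^r_{\le t}$, and put

$$f_{r,t}=E_{r,t}1_{A_r},\qquad \varphi(t)=E[f_{1,t}\cdots f_{n,t}].$$

For $g\in H_{(I\setminus J^r)_{\le t}}$, shieldability and (2.3) give $E_{r,t}g=E_{r,t-1}g$; for $t\notin T$ this equality is trivial. Taking the inner product with $1_{A_r}$, we get
$$E[f_{r,t}\,g]=E[f_{r,t-1}\,g].$$
We may therefore lower $t$ to $t-1$ in the $n$ functions in $\varphi(t)$ one at a time, with $g$ the product of the other $n-1$. Hence $\varphi$ is constant.

As $t\to+\infty$, (2.2) gives $f_{r,t}\to1_{A_r}$. As $t\to-\infty$, it gives $f_{r,t}\to f$ for some $f\in\bigcap_tH_{I_{\le t}}$ with mean $P(A_r)$. This $f$ lies in $H_{I\setminus F}$ for every finite $F$, so by Lemma 1 it lies in $H_M\cap H_{M'}$ for two disjoint sets $M,M'$. By Definition 1, the incompatible events $\{f\le x\}$ and $\{f>x\}$ cannot then both be nonnull, for any real $x$. So $f$ is the constant $P(A_r)$.

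All the $f_{r,t}$ take values in $[0,1]$, so these limits pass to their product. Equating the two limits of $\varphi$ gives

$$P(A_1\cap\dots\cap A_n)=P(A_1)\cdots P(A_n).$$

Finite intersections of events from the cells other than $J_\delta$ form a π-system generating $\mathfrak A_{I\setminus J_\delta}$. Hence $J_\delta\perp I\setminus J_\delta$. □
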